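# The positivity certificates that $SL(n,\mathbb R)$-equivariant networks can and cannot produce

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned solver for polynomial positivity is useful whenever it outputs some valid certificate. Lawrence and Harris showed that $SL(2,\mathbb R)$-equivariant tensor product networks cannot approximate one particular certificate, the analytic center, at the input $x^8+y^8$. We show that such networks can fail to produce any certificate, and we determine exactly the degrees and dimensions in which this happens. Except for quadratic forms and binary quartics, every continuous network of this type fails to certify an open set of strictly positive sums of squares. In three or more variables, a single strictly positive sum of squares defeats all such networks. If moreover the degree is divisible by four, this remains true when denominators of arbitrary degree are allowed. If the degree is $2$ modulo $4$, denominators remove the obstruction, as a consequence of Glauberman's $Z^*$ theorem. We also give exact criteria for each positive input, in terms of a finite group built from its complex symmetries.

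## 1 Introduction

Machine learning is well suited to problems whose answers are expensive to find and cheap to check. Polynomial positivity is such a problem. A positive semidefinite (PSD) Gram matrix proves that a form is nonnegative, however the matrix was found. Gram matrices also transform predictably under linear changes of variables, which suggests predicting them with an equivariant network.

Lawrence and Harris (2023) built such a network for binary forms and the group $SL(2,\mathbb R)$. Their main theorem states that at $x^8+y^8$ its output stays a fixed distance from the PSD Gram matrix of maximal determinant. The proof compares a sparsity pattern forced on the network with a numerically computed optimizer.

That theorem concerns one degree and one dimension. It also leaves open whether the network fails at certification itself, since the certificate $(x^4)^2+(y^4)^2$ does fit the forced pattern. One could hope that a different target matrix, or a richer kind of certificate, avoids the difficulty.

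In general neither does. The ternary quartic
$$x^4+y^4+z^4+\tfrac32\,(x^2z^2+y^2z^2-x^2y^2)$$
has a positive definite Gram matrix. We show that no $SL(3,\mathbb R)$-equivariant tensor product network outputs a PSD Gram matrix for it, or a pair of PSD matrices expressing it as a quotient of sums of squares.

### 1.1 Our Contributions

First, we strengthen the theorem of Lawrence and Harris to a sharp classification covering all even degrees and all numbers of variables (Theorem 1). It is summarized below, where "strictly SOS" means having a positive definite Gram matrix.

| Failure for forms of degree $2d$ in $n\ge2$ variables | Occurs exactly when |
|---|---|
| At some strictly SOS input, no network approximates the analytic center | $d\ge2$ and $(n,d)\ne(2,2)$ |
| Every continuous network fails to certify an open set of strictly SOS inputs | $d\ge2$ and $(n,d)\ne(2,2)$ |
| At some strictly SOS input, no network outputs a PSD Gram matrix | $d\ge2$ and $n\ge3$ |
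| At some strictly SOS input, no network outputs a certificate even with denominators | $d$ even and $n\ge3$ |

In the original setting $n=2$, both non-universality and the failure to certify begin at degree six.

Second, we give exact criteria for when each kind of certificate can be produced from a given positive form (Theorem 2). For the analytic center there is a dichotomy: either a network can output it exactly, or every network has relative error at least $1$.

Third, the impossibility results hold for a larger class of networks, with arbitrary real-analytic equivariant layers and arbitrary scalar gates. No proof relies on numerical computation.

### 1.2 Related Work

**Equivariant learning.** The closest work is Lawrence and Harris (2023), whose architecture adapts that of Bogatskiy et al. (2020). Their notion of a polynomial balanced mod $8$ amounts to invariance under a diagonal complex matrix, and it is the starting point for our use of complex symmetries. Architectures for general matrix groups and reductive groups appear in Finzi et al. (2021) and Batatia et al. (2023). Liu and Kileel (2026, Proposition 1.1) study polynomial covariants with coefficients learned from polynomial invariants. They reduce uniform approximability to a linear condition on each fiber of the invariants. That the stabilizer of a point with closed orbit determines the values of covariants there is classical; see Panyushev (2002). Our question is how the resulting linear spaces meet the PSD cone.

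**Polynomial problems.** A sum of squares that is invariant under a finite or compact group of real matrices has an invariant PSD Gram matrix (Gatermann and Parrilo, 2004; Cimprič et al., 2009). The latter work builds on the description of real orbit spaces by Procesi and Schwarz (1985), and assumes that the real points of the group are Zariski dense. This assumption fails for the stabilizers of our positive examples. We also use the known correspondence between rank two Gram matrices of a binary form and factorizations $q\bar q$ (Choi et al., 1995). One of our examples uses a monomial argument of the kind developed by Reznick (1989).

## 2 Preliminaries

**Special linear group.** Fix $n\ge2$ and $d\ge1$, and let $G=SL(n,\mathbb R)$. Let $V(k)$ be the space of real forms of degree $k$ in $x_1,\dots,x_n$, with the action $(gp)(v)=p(g^{-1}v)$. We write $x,y,z$ for the first three variables. A form is *positive* if it is positive on $\mathbb R^n\setminus\{0\}$. A bar denotes complex conjugation of entries or coefficients.

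**Representation theory.** Representations of $G$ are real, continuous and finite-dimensional. The complexification of each one is an algebraic representation of $SL(n,\mathbb C)$. A *covariant* is a $G$-equivariant polynomial map between representations. Its complexification is $SL(n,\mathbb C)$-equivariant, because $G$ is Zariski dense in $SL(n,\mathbb C)$.

**Cited results.** We use the following theorems.

- *Kempf and Ness (1979).* Consider an algebraic representation of $SL(n,\mathbb C)$ with an $SU(n)$-invariant Hermitian norm. An orbit on which the norm attains its minimum is Zariski closed.
- *Artin (1927).* A nonnegative real polynomial is a sum of squares of real rational functions. In a field of characteristic zero, an element that is nonnegative in every ordering is a sum of squares.
- *Hurwitz (1891).* If $a_1,\dots,a_n$ are nonnegative integers with sum $2d$, then $\sum_i\frac{a_i}{2d}x_i^{2d}-\prod_ix_i^{a_i}$ is a sum of squares of forms.
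- *The $Z^*$ theorem (Glauberman, 1966).* Let $\sigma$ be an involution in a finite group $\Gamma$, and suppose $\sigma\sigma'$ has odd order for every conjugate $\sigma'$ of $\sigma$. Then $\sigma$ is central modulo the largest normal subgroup $O(\Gamma)$ of odd order.

## 3 Task: Certificates of polynomial nonnegativity

Let $S(k)$ be the space of symmetric tensors in $V(k)\otimes V(k)$, identified with symmetric matrices through the monomial basis. Multiplication of forms gives an equivariant linear surjection $\mu:S(k)\to V(2k)$. A matrix is PSD exactly when it equals $\sum_i a_i\otimes a_i$ for real forms $a_i$.

A *Gram matrix* of $p\in V(2d)$ is a matrix $Q\in S(d)$ with $\mu(Q)=p$. A *certificate* is a PSD Gram matrix. We call $p$ *SOS* if it has a certificate, and *strictly SOS* if it has a positive definite one. The strictly SOS forms are positive, and they make up the interior of the SOS cone.

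The certificates of $p$ form a compact convex set. If $p$ is strictly SOS, then $\log\det$ has a unique maximizer on this set, the *analytic center*
$$f(p)=\operatorname{argmax}\{\log\det Q:\ \mu(Q)=p,\ Q\succeq0\}.$$
The map $f$ is equivariant, and it is the target considered by Lawrence and Harris.

We also allow denominators. A *rational certificate* of $p$ is a pair $(Q_0,Q_1)\in S(m)\oplus S(m+d)$, for any $m\ge0$, such that
$$Q_0\succeq0,\qquad Q_0\neq0,\qquad Q_1\succeq0,\qquad \mu(Q_0)\,p=\mu(Q_1).$$
The case $m=0$ gives ordinary certificates. By Artin's theorem, every nonnegative form has a rational certificate.

## 4 $SL(n,\mathbb R)$-equivariant architectures

Section 4.1 describes the values of covariants at a positive form, and Section 4.2 shows that these are the possible network outputs. We state the main theorem in Section 4.3 and prove it in Sections 4.4–4.6.

### 4.1 Values of covariants

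A vector $w$ in a representation $U$ is *reachable* from $p\in V(2d)$ if $w=P(p)$ for some covariant $P:V(2d)\to U$. The reachable vectors form a linear subspace $R_U(p)$, and $R_{U\oplus U'}(p)=R_U(p)\oplus R_{U'}(p)$.

Give complex forms the Hermitian norm of symmetric tensors, so that $g^*$ acts as the adjoint of $g$. Call $p$ *centered* if $\|gp\|\ge\|p\|$ for all $g\in G$. Put
$$H=\{h\in SL(n,\mathbb C):hp=p\},\qquad K=H\cap SU(n).$$
Both groups are stable under complex conjugation. The following lemma is a standard application of Kempf–Ness theory, proved in Appendix A.1.

**Lemma 1.** *The $G$-orbit of a positive form contains a centered form. If $p$ is positive and centered, then:*

1. *The Lie algebra $\mathfrak k$ of $K$ consists of real matrices, and every $h\in H$ equals $ue^{iB}$ for some $u\in K$ and $B\in\mathfrak k$.*
2. *A vector $w\in U$ is reachable from $p$ if and only if $K$ fixes it in $U\otimes\mathbb C$.*

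### 4.2 Architecture details

A *network* starts from the input $p\in V(2d)$ and computes finitely many features, each lying in a representation of $G$. The last feature is the output $\mathcal N(p)$. Each new feature is produced in one of two ways.

**Equivariant layer.** Apply a real-analytic equivariant map, defined on the whole direct sum of the earlier feature spaces, to the earlier features.

**Gate.** Multiply an earlier feature by a real number, which may be an arbitrary function of $p$.

A network is *continuous* if $\mathcal N$ is continuous on $V(2d)\setminus\{0\}$. Gates need not be invariant, which only strengthens the impossibility results. Our positive results use covariants and invariant gates alone.

Algorithm 1 of Lawrence and Harris is a continuous network, with or without their input normalization. Its transvectants and linear layers are equivariant layers, and each output of its perceptron on invariants is a gate applied to the constant feature $1$. Any finite sum of covariants multiplied by arbitrary invariant functions is also a network.

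**Lemma 2.** *The possible outputs in $U$ of networks at the input $p$ are exactly the elements of $R_U(p)$.*

*Proof.* Every covariant is a network. Conversely, the input is reachable and gates preserve reachability, so it remains to treat an analytic equivariant map $A:U\to U'$. The homogeneous terms of its Taylor series at $0$ are covariants, so they map $R_U(p)$ into $R_{U'}(p)$. The analytic map $R_U(p)\to U'/R_{U'}(p)$ induced by $A$ therefore vanishes near $0$, and hence everywhere. ∎

### 4.3 Lack of universality

**Theorem 1.** *If $d=1$ or $(n,d)=(2,2)$, a single continuous equivariant network computes $f$ at every strictly SOS form. For all other $n\ge2$ and $d\geq 2$, the following hold in $V(2d)$.*

**(a)** *There is a strictly SOS form $p$ at which no network outputs a positive definite matrix in $S(d)$. In particular, every network with output in $S(d)$ satisfies*
$$\big\|f(p)^{-1/2}\,\big(\mathcal N(p)-f(p)\big)\,f(p)^{-1/2}\big\|_{\mathrm{op}}\ \ge\ 1.\tag{1}$$

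**(b)** *There is an SOS form for which no network outputs a certificate. Every continuous network fails to output a certificate on a nonempty open set of strictly SOS forms.*

**(c)** *There is a strictly SOS form for which no network outputs a certificate if and only if $n\ge3$.*

**(d)** *There is a strictly SOS form for which no network outputs a rational certificate, of any degree, if and only if $n\ge3$ and $d$ is even. If $n=2$ or $d$ is odd, every positive form has a reachable rational certificate.*

The constant in (1) is optimal, since the zero matrix attains it.

### 4.4 Twists of a positive form

**Definition.** A *twist* of $p$ is a matrix of finite order of the form $\bar h^{-1}h$ with $h\in H$. The *twist group* $T$ is the group generated by the twists. We write $E(k)\subseteq V(k)$ for the space of real forms fixed by $T$.

A twist measures how far a symmetry is from being real. Replacing $p$ by $gp$ with $g\in G$ conjugates $T$ by $g$, and transports reachable vectors and certificates by $g$. We may therefore assume that a positive form is centered when convenient.

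Let $\sigma:\mathbb C^n\to\mathbb C^n$ be complex conjugation. For $u\in K$, put
$$\sigma_u=u^{-1}\sigma u,\qquad s_u=\sigma\sigma_u=\bar u^{-1}u.$$
Let $\Gamma$ be the group of real-linear maps generated by the antilinear involutions $\sigma_u$.

**Lemma 3.** *Let $p\in V(2d)$ be positive and centered.*

1. *The twists are exactly the matrices $s_u$ with $u\in K$, and they satisfy $s_u^d=I$.*
2. *The group $\Gamma$ is finite, $\Gamma=T\sqcup\sigma T$, and $K$ normalizes $T$.*
3. *If $d$ is odd, then $|T|$ is odd.*

*Proof.* (1) The matrix $s=s_u=u^{\mathsf T}u$ is symmetric and unitary. Its real and imaginary parts are thus commuting real symmetric matrices, so it has a basis of real eigenvectors. Let $sv=\alpha v$ with $v\ne0$ real. Choose $\beta$ with $\beta^2=\alpha^{-1}$, and set $w=\beta uv$. Since $\bar u=us^{-1}$ and $|\beta|=1$,
$$\bar w=\beta^{-1}\alpha^{-1}uv=w.$$
Positivity gives $p(v)>0$ and $0<p(w)=\beta^{2d}p(v)=\alpha^{-d}p(v)$. As $|\alpha|=1$, we get $\alpha^d=1$. Hence $s_u^d=I$, and $s_u$ is a twist.

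Now write an arbitrary $h\in H$ as $ue^{iB}$ by Lemma 1. The matrix $uBu^{-1}\in\mathfrak k$ is real, so it equals $\bar uB\bar u^{-1}$, and $s_u$ commutes with $B$. Therefore $\bar h^{-1}h=s_ue^{2iB}$. Its $d$th power is the positive definite matrix $e^{2idB}$, which has finite order only if $B=0$.

(2) The identity component of $K$ is real and so commutes with $\sigma$. Thus $C=\{\sigma_u:u\in K\}$ is finite. It is stable under conjugation by $K$ and by $\sigma$, hence by $\Gamma$.

We now use the argument of Dietzmann's lemma. If a word in $C$ contains a letter $\tau$ twice, we can delete both occurrences and conjugate the letters between them by $\tau$. Every element of $\Gamma$ is therefore a word of length at most $|C|$, and $\Gamma$ is finite.

The complex-linear elements of $\Gamma$ are the words of even length. They form $T$, because $\sigma_u\sigma_{u'}=s_u^{-1}s_{u'}$. This gives $\Gamma=T\sqcup\sigma T$. Since $K$ normalizes $\Gamma$, it normalizes $T$.

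(3) The conjugates of $\sigma$ in $\Gamma$ lie in $C$, and $\sigma\sigma_u$ has odd order by (1). By the $Z^*$ theorem, $\sigma$ is central in $\Gamma/O(\Gamma)$. Since $\sigma s_u\sigma=s_u^{-1}$, the image of $s_u$ in this quotient has order dividing both $2$ and $d$. Hence $T\subseteq O(\Gamma)$. ∎

The next lemma contains the obstruction. A twist fixes each square appearing in a reachable PSD matrix, which is much more restrictive than fixing their sum.

**Lemma 4.** *Let $p$ be positive and centered, and let $k\ge0$.*

1. *Every reachable PSD matrix in $S(k)$ equals $\sum_i a_i\otimes a_i$ with all $a_i\in E(k)$.*
2. *The group $K$ preserves the real space $E(k)$. Consequently, for $a_i\in E(k)$, the average of $\sum_ia_i\otimes a_i$ over $K$ is a reachable PSD matrix.*

*Proof.* (1) Write $Q=\sum_{i=1}^ra_i\otimes a_i$ with linearly independent real $a_i$. Each $u\in K$ fixes $Q$. It therefore preserves the complex span of the $a_i$, and its matrix $A$ in this basis satisfies $AA^{\mathsf T}=I$. The matrix of $\bar u$ is $\bar A$, so the matrix of $s_u$ is
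$$\bar A^{-1}A=A^*A.$$
This matrix is positive definite and has finite order, so it is the identity.

(2) Let $a\in E(k)$ and $u\in K$. The form $ua$ is fixed by $T$, because $K$ normalizes $T$. It is real, because $\overline{ua}=\bar ua=us_u^{-1}a=ua$. The Haar average is thus real, PSD and fixed by $K$. It is reachable by Lemma 1. ∎

For $s\in T$ with $\bar ss=I$, put
$$L_s=\{v\in\mathbb C^n:\bar v=sv\}.$$
This is the fixed space of the antilinear involution $\sigma s$, so $\mathbb C^n=L_s\oplus iL_s$. Every $a\in E(k)$ takes real values on $L_s$, since $\overline{a(v)}=a(\bar v)=a(sv)=a(v)$. In particular, $p$ does.

**Theorem 2.** *Let $p\in V(2d)$ be positive.*

1. *Suppose $p$ is strictly SOS. If $T$ consists of scalar matrices, then $f(p)$ is reachable. Otherwise no positive definite matrix in $S(d)$ is reachable, and (1) holds for every network with output in $S(d)$.*
2. *A certificate of $p$ is reachable if and only if $p$ is a sum of squares of elements of $E(d)$.*
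3. *A rational certificate of $p$ is reachable if and only if $p\ge0$ on $L_s$ for every $s\in T$ with $\bar ss=I$.*

*Proof.* We may assume that $p$ is centered.

(1) If the twists are scalar, then $s_u^d=I$ gives $E(d)=V(d)$. By Lemma 4, the compact group $K$ acts on $V(d)$ by real matrices, necessarily of determinant $\pm1$. It permutes the certificates of $p$ and preserves their determinants. It therefore fixes $f(p)$, which is reachable by Lemma 1.

Conversely, if a positive definite matrix is reachable, Lemma 4 gives $E(d)=V(d)$. Each $s\in T$ then fixes $\ell^d$ for every real linear form $\ell$. Every nonzero $\ell$ is thus an eigenvector of $s$, so $s$ is scalar.

Finally, if $M$ is not positive definite, then $f(p)^{-1/2}Mf(p)^{-1/2}-I$ has an eigenvalue at most $-1$. With Lemma 2, this gives the error bound.

(2) This follows from Lemma 4, since averaging over $K$ preserves the equation $\mu(Q)=p$.

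(3) Suppose $(Q_0,Q_1)$ is a reachable rational certificate. By Lemma 4, both $\mu(Q_0)$ and $\mu(Q_1)$ are nonnegative on $L_s$. The polynomial $\mu(Q_0)$ is nonzero, so it is positive on a dense subset of $L_s$. Hence $p\ge0$ on $L_s$.

For the converse, let $\Gamma$ act on the field $\Omega=\mathbb C(x_1,\dots,x_n)$. A linear element $\tau$ acts by $\varphi\mapsto\varphi\circ\tau^{-1}$, and an antilinear one by $\varphi\mapsto\overline{\varphi\circ\tau^{-1}}$. This action is faithful, so $\Omega$ is Galois with group $\Gamma$ over the fixed field $F$. Note that $p\in F$.

Fix an ordering of $F$ with real closure $F'$, and embed $\Omega$ over $F$ into the algebraically closed field $F'(i)$. Conjugation of $F'(i)$ restricts to an element $\tau\in\Gamma$ with $\tau^2=1$ and $\tau(i)=-i$. Thus $\tau=\sigma s$ with $s\in T$ and $\bar ss=I$.

Choose complex linear coordinates $y_1,\dots,y_n$ that are real on $L_s$. The field $\mathbb R(y_1,\dots,y_n)$ is fixed by $\tau$, so it lies in $F'$. By hypothesis, $p$ is a nonnegative real polynomial in the $y_j$. By Artin's theorem it is a sum of squares in this field, and so $p\ge0$ in $F'$. As the ordering was arbitrary, $p$ is a sum of squares in $F$.

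Every element of $F$ is a quotient of $\Gamma$-invariant polynomials: multiply its numerator and denominator by the other $\Gamma$-translates of the denominator. We obtain $b^2p=\sum_ia_i^2$ for real $T$-invariant polynomials $a_i$ and $b\ne0$. Let $m=\deg b$. Leading terms of real squares cannot cancel, so taking parts of top degree lets us assume $b\in E(m)$ and $a_i\in E(m+d)$.

Now average the pair $(b\otimes b,\ \sum_ia_i\otimes a_i)$ over $K$. By Lemma 4 the result is reachable and PSD, and its first entry is nonzero because it is an average of nonzero PSD matrices. The identity $\mu(Q_0)p=\mu(Q_1)$ is preserved because $K$ fixes $p$. ∎

### 4.5 Binary forms

In two variables, positive forms behave differently from forms with a real zero. Let $\Pi:V(2d)\to S(d)$ be polarization, the equivariant linear map with $\Pi(\ell^{2d})=\ell^d\otimes\ell^d$ for linear forms $\ell$. It satisfies $\mu\circ\Pi=\mathrm{id}$.

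**Lemma 5.** *Every positive binary form has a reachable certificate of rank at most two.*

*Proof.* Assume that $p$ is centered. Identify $\mathbb{CP}^1$ with the unit sphere in $\mathbb R^3$. Then $SU(2)$ acts by rotations, and $\sigma$ acts by reflection in the great circle $\mathbb{RP}^1$. By Lemma 3, there are finitely many circles $u^{-1}\mathbb{RP}^1$ with $u\in K$. None contains a zero of $p$.

For each of these circles choose a linear function of norm one on $\mathbb R^3$ that vanishes on it, and let $\Delta$ be the product of these functions. The elements of $K$ and $\sigma$ permute the circles, so they multiply $\Delta$ by $\pm1$. For $\sigma$ the sign is $-1$, because $\Delta$ changes sign across $\mathbb{RP}^1$ at a point lying on no other circle.

Split the $2d$ zeros of $p$, counted with multiplicity, according to the sign of $\Delta$. Conjugation exchanges the two classes. Hence $p=q\bar q$ for a complex form $q$ of degree $d$ whose zeros are those with $\Delta>0$.

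Each $u\in K$ preserves or exchanges the two classes. Since $up=p$, the pair $(uq,u\bar q)$ equals $(\lambda q,\lambda^{-1}\bar q)$ or $(\lambda\bar q,\lambda^{-1}q)$ for some $\lambda\neq0$. In both cases $u$ fixes the certificate
$$\tfrac12(q\otimes\bar q+\bar q\otimes q)=\operatorname{Re}q\otimes\operatorname{Re}q+\operatorname{Im}q\otimes\operatorname{Im}q.$$
It is reachable by Lemma 1. ∎

**Lemma 6.** *Let $n=2$, $d\ge3$ and $p=x^{2d-2}y^2$. Index matrices by the monomials $x^{d-i}y^i$, $0\le i\le d$. Every reachable Gram matrix $Q$ of $p$ satisfies*
$$Q_{00}=0,\qquad Q_{02}=\frac{d-1}{4d-2}\ge\frac15.$$
*In particular, $Q$ is not PSD, although $p$ is a perfect square.*

*Proof.* The matrix $Q-\Pi(p)$ is a reachable element of $\ker\mu$. By the Clebsch–Gordan formula,
$$\ker\mu\cong\bigoplus_{j=1}^{\lfloor d/2\rfloor}V(2d-4j).$$
Consider a homogeneous covariant $P:V(2d)\to V(m)$ of degree $k$, where $m\le2d-4$. The substitution $(x,y)\mapsto(tx,y/t)$ multiplies $p$ by $t^{2d-4}$, so it multiplies $P(p)$ by $t^{k(2d-4)}$. Its eigenvalues on $V(m)$ are powers $t^e$ with $|e|\le m$. Hence $P(p)=0$ if $k\ge2$. If $k=1$, then $P=0$ by Schur's lemma.

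Only constant covariants contribute, so $Q-\Pi(p)$ is $G$-invariant. By the same substitution, it is supported on the entries with $i+j=d$. As $d\ge3$, the matrices $Q$ and $\Pi(p)$ agree in positions $(0,0)$ and $(0,2)$.

Comparing coefficients of $t^2$ in $\Pi((x+ty)^{2d})=(x+ty)^d\otimes(x+ty)^d$ gives $\Pi(p)_{00}=0$ and $\Pi(p)_{02}=\binom d2/\binom{2d}2=\frac{d-1}{4d-2}$. A PSD matrix with a zero diagonal entry vanishes on that whole row, so $Q$ is not PSD. ∎

### 4.6 Proof of Theorem 1

Put $\theta=e^{i\pi/d}$ and $\Phi=\sum_{j=1}^nx_j^{2d}$. The form $\Phi$ is strictly SOS (Appendix A.2). So is any positive multiple of $\Phi$ plus an SOS form.

**Quadratic forms and binary quartics.** If $d=1$, then $\mu$ is an isomorphism and $f=\mu^{-1}$. For $(n,d)=(2,2)$, write $p=\sum_k\binom4ka_kx^{4-k}y^k$. In the basis $(x^2,2xy,y^2)$, the Gram matrices of $p$ are
$$\Pi(p)+\lambda Z=\begin{pmatrix}a_0&a_1&a_2+2\lambda\\a_1&a_2-\lambda&a_3\\a_2+2\lambda&a_3&a_4\end{pmatrix},$$
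where the invariant tensor $Z$ spans $\ker\mu$. The determinant is $\det\Pi(p)-J\lambda+4\lambda^3$, with the invariant $J=a_0a_4-4a_1a_3+3a_2^2$. The analytic center is the local maximum of this cubic, so
$$f(p)=\Pi(p)-\sqrt{|J|/12}\;Z.$$
The right side is a continuous equivariant network.

**Two variables, $d\ge3$.** The matrix $h=\operatorname{diag}(\theta,\theta^{-1})$ fixes $x^{2d}+y^{2d}$. Its twist $h^2$ is not scalar, because $\theta^4\ne1$. Theorem 2(1) gives (a). Lemma 6 gives the first claim of (b). Lemma 5 gives (c) and (d) for $n=2$.

**Three or more variables, $d\ge3$ odd.** Let
$$p=\Phi-(xy)^{d-1}z^2.$$
By Hurwitz's theorem, $\frac{d-1}{2d}(x^{2d}+y^{2d})+\frac1dz^{2d}-(xy)^{d-1}z^2$ is SOS. Hence $p-\frac12\Phi$ is SOS, and $p$ is strictly SOS. The matrix $h=\operatorname{diag}(\theta,\theta^{-1},1,\dots,1)$ fixes $p$ and has twist $h^2$.

If a certificate were reachable, Theorem 2(2) would express $p$ as a sum of squares of real forms fixed by $h^2$. Set $x_j=0$ for $j>3$. The remaining monomials of degree $d$ fixed by $h^2$ are
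$$x^d,\qquad y^d,\qquad (xy)^jz^{d-2j}\quad\left(0\le j\le\tfrac{d-1}2\right).$$
The only way to write $(xy)^{d-1}z^2$ as a product of two of them is as the square of $(xy)^{(d-1)/2}z$. Its coefficient in $p$ would then be nonnegative, a contradiction. This proves (c) in this case.

For (d), let $p$ be any positive form, which we may assume centered. By Lemma 3, $|\Gamma|$ is twice an odd number. By Sylow's theorem, every involution $\sigma s\in\Gamma$ is conjugate to $\sigma$. Since $\Gamma=T\langle\sigma\rangle$, we have $\sigma s=\nu\sigma\nu^{-1}$ for some $\nu\in T$. Then $L_s=\nu\mathbb R^n$, and $p$ is nonnegative there because $\nu$ fixes $p$. By Theorem 2(3), a rational certificate is reachable.

**Three or more variables, $d$ even.** Let
$$p=\Phi+\tfrac32\,(x^dz^d+y^dz^d-x^dy^d).$$
This form is strictly SOS, because
$$p=\tfrac14\Phi+\tfrac34(x^d-y^d)^2+\tfrac32(xz)^d+\tfrac32(yz)^d+\tfrac34\sum_{j\ge3}x_j^{2d}.$$
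Let $t=\operatorname{diag}(\theta,\theta,\theta^{-2},1,\dots,1)\in SL(n,\mathbb C)$. Since $\theta^d=-1$,
$$p\circ t=\Phi-\tfrac32\,(x^dy^d+y^dz^d+z^dx^d).$$
This is invariant under the cyclic permutation $c\in G$ of the first three coordinates. So $h_j=tc^jt^{-1}$ fixes $p$ for $j=1,2$. Using $\bar t=t^{-1}$, we find
$$\bar h_j^{-1}h_j=t^{-1}(c^{-j}t^2c^j)\,t^{-1}=(c^{-j}t^2c^j)\,t^{-2}.$$
These matrices are diagonal of finite order, so they are twists. The three cyclic shifts of $t^2$ multiply to $I$. The product of the two twists is therefore $s=t^{-6}$, which lies in $T$ and satisfies $\bar ss=I$.

The vector $v=t^3(1,1,1,0,\dots,0)^{\mathsf T}$ lies in $L_s$. The $d$th powers of its first three coordinates are $-1,-1,1$, so
$$p(v)=3-\tfrac92<0.$$
By Theorem 2(3), no rational certificate is reachable. This proves (c) and (d) in this case.

**The remaining claims.** For $n\ge3$, the forms in (c) also prove the first claim of (b). Their analytic centers are not reachable, so Theorem 2(1) gives (a).

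Finally, let $n\ge2$, let $p$ be an SOS form with no reachable certificate, and let $\mathcal N$ be a continuous network. The conditions $\mathcal N(q)\succeq0$ and $\mu(\mathcal N(q))=q$ define a closed subset of $V(2d)\setminus\{0\}$ that does not contain $p$. Its complement is an open neighborhood of $p$, so it meets the open set of strictly SOS forms. This completes (b). ∎

Since each space $R_U(p)$ is closed, taking limits of networks does not help. We obtain a statement that makes no reference to architectures.

**Corollary 1.** *Let $n\ge3$ and $d\ge2$. There is a strictly SOS form $p\in V(2d)$ at which no sequence of finite sums of covariants times invariant functions converges to a certificate of $p$. If $d$ is even, $p$ can be chosen so that the same holds for rational certificates of every degree.*

**Why does averaging fail?** Real symmetries of $p$ preserve its certificates, so averaging over them is harmless. A covariant must also respect the complex symmetries of $p$, and these need not preserve the PSD cone. In the last example they force every reachable sum of squares to be nonnegative on a second real subspace $L_s$ of $\mathbb C^n$, where $p$ takes a negative value.

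**Scope of these results.** The hard positive inputs have non-scalar complex symmetries, so they are special. The open set in Theorem 1(b) depends on the network, and we give no lower bound on its measure. For $n=2$, that statement uses continuity at the boundary of the SOS cone. The positive halves of (c) and (d) are pointwise, in that the covariant may depend on $p$. This is what is needed to show that the impossibility statements are sharp.

## 5 Conclusion

The failure found by Lawrence and Harris extends to every even degree and every dimension other than quadratic forms and binary quartics, and it affects certification itself. At a positive input it is governed by a finite twist group. In two variables, a singular certificate is always reachable from such an input. In three or more variables, denominators can be necessary, and they always suffice exactly when the degree is $2$ modulo $4$.

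Two quantitative questions remain open. One is the degree of the denominators needed when $d$ is odd. The other is how quickly the measure of the uncertified inputs can decrease with the size of the network.

## References

E. Artin. Über die Zerlegung definiter Funktionen in Quadrate. *Abh. Math. Sem. Univ. Hamburg* 5:100–115, 1927.

I. Batatia, M. Geiger, J. Munoz, T. Smidt, L. Silberman, and C. Ortner. A general framework for equivariant neural networks on reductive Lie groups. arXiv:2306.00091, 2023.

A. Bogatskiy, B. Anderson, J. Offermann, M. Roussi, D. Miller, and R. Kondor. Lorentz group equivariant neural network for particle physics. *ICML*, 2020.

M. D. Choi, T. Y. Lam, and B. Reznick. Sums of squares of real polynomials. *Proc. Sympos. Pure Math.* 58(2):103–126, 1995.

J. Cimprič, S. Kuhlmann, and C. Scheiderer. Sums of squares and moment problems in equivariant situations. *Trans. Amer. Math. Soc.* 361:735–765, 2009.

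M. Finzi, M. Welling, and A. G. Wilson. A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. *ICML*, 2021.

K. Gatermann and P. A. Parrilo. Symmetry groups, semidefinite programs, and sums of squares. *J. Pure Appl. Algebra* 192:95–128, 2004.

G. Glauberman. Central elements in core-free groups. *J. Algebra* 4:403–420, 1966.

A. Hurwitz. Über den Vergleich des arithmetischen und des geometrischen Mittels. *J. Reine Angew. Math.* 108:266–268, 1891.

G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Math. 732, pp. 233–243, 1979.

H. Lawrence and M. T. Harris. Learning polynomial problems with $SL(2,\mathbb R)$-equivariance. arXiv:2312.02146, 2023.

M. L. Liu and J. Kileel. Equivariant modeling with polynomial features via minimal homogeneous generators. arXiv:2611.24896, 2026.

D. I. Panyushev. On covariants of reductive algebraic groups. *Indag. Math.* 13:125–129, 2002.

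C. Procesi and G. Schwarz. Inequalities defining orbit spaces. *Invent. Math.* 81:539–554, 1985.

B. Reznick. Forms derived from the arithmetic-geometric inequality. *Math. Ann.* 283:431–464, 1989.

## A Technical Background and Details

### A.1 Proof of Lemma 1

A positive form satisfies $p(v)\ge c|v|^{2d}$ on $\mathbb R^n$ for some $c>0$. Hence $\|gp\|\ge c'\|g^{-1}\|_{\mathrm{op}}^{2d}$ for all $g\in G$, with $c'>0$. The function $g\mapsto\|gp\|$ therefore has compact sublevel sets. It attains its minimum, and the stabilizer of $p$ in $G$ is compact.

Let $p$ be centered. Differentiating gives $\langle Xp,p\rangle=0$ for all real traceless $X$, and by linearity for all complex traceless $X$. For a traceless Hermitian $Y$, the function $\varphi(t)=\|e^{tY}p\|^2$ satisfies
$$\varphi'(0)=0,\qquad\varphi''(t)=4\|e^{tY}Yp\|^2.$$
So $\|e^Yp\|\ge\|p\|$, with equality only if $Yp=0$. Every element of $SL(n,\mathbb C)$ has a polar decomposition $ue^Y$ with $u\in SU(n)$. It follows that $p$ has minimal norm in its complex orbit, which is Zariski closed by the Kempf–Ness theorem. It also follows that $ue^Y\in H$ implies $Yp=0$ and $u\in K$.

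Suppose $Y$ is traceless Hermitian and $Yp=0$. Write $Y=A+iB$ with $A$ real symmetric and $B$ real skew-symmetric. Since $p$ is real, $Ap=Bp=0$. The matrices $e^{tA}$ lie in the compact real stabilizer, so $A=0$. Thus $Y=iB$ with $B\in\mathfrak k$ real. Every element of $\mathfrak k$ equals $-iY$ for such a $Y$. This proves (1).

Reachable vectors are fixed by $H$, because covariants are $SL(n,\mathbb C)$-equivariant. Conversely, suppose $K$ fixes $w\in U$. Then $\mathfrak k$ annihilates $w$, so $H$ fixes $w$ by (1). The formula $gp\mapsto gw$ defines a regular map on the complex orbit, which is isomorphic to $SL(n,\mathbb C)/H$. Since the orbit is closed, this map extends to a polynomial map $P_0:V(2d)\otimes\mathbb C\to U\otimes\mathbb C$. Put
$$P_1(q)=\int_{SU(n)}u^{-1}P_0(uq)\,du.$$
This polynomial map satisfies $P_1(p)=w$. It is $SU(n)$-equivariant, hence $SL(n,\mathbb C)$-equivariant by Zariski density. Its real part on $V(2d)$ is a covariant with value $w$ at $p$. This proves (2). ∎

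### A.2 The form $\Phi$ is strictly SOS

This fact is well known, and we include a proof for completeness. If $\Phi=\sum_jx_j^{2d}$ were on the boundary of the SOS cone, there would be a nonzero linear functional $\Lambda$ on $V(2d)$ that is nonnegative on squares and vanishes at $\Phi$. Then $\Lambda(x_j^{2d})=0$ for all $j$.

For multi-indices with $|\alpha|=|\beta|=d$, the Cauchy–Schwarz inequality gives $\Lambda(x^{\alpha+\beta})^2\le\Lambda(x^{2\alpha})\Lambda(x^{2\beta})$. Hence $M=\max_\alpha\Lambda(x^{2\alpha})$ is positive. Choose a maximizer $\alpha$ of largest Euclidean norm. It has two nonzero coordinates $j\ne k$, since $\Lambda$ vanishes on pure powers. With $\alpha^\pm=\alpha\pm(e_j-e_k)$,
$$M^2\le\Lambda(x^{2\alpha^+})\,\Lambda(x^{2\alpha^-}).$$
So both $\alpha^\pm$ are maximizers. One of them has larger norm than $\alpha$, a contradiction. ∎
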